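\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[On optimal 2-means partitions of touching spheres]{On optimal 2-means partitions of touching spheres:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider 2-means clustering for the normalized surface measure on two touching unit spheres in $\mathbb R^n$. A theorem of Bodmann and George states that optimal partitions are cut out by hyperplanes orthogonal to the axis through the centers, and that the optimal clusters are the two spheres if $n\ge 3$, but not if $n=2$. We give a short, self-contained proof, which includes the strict monotonicity of the error in the offset of the hyperplane for $n\ge3$. The direction of the hyperplane follows from a pointwise inequality. Its location follows from the fact that, for $n\ge 3$, a one-dimensional marginal of the surface measure is unimodal.
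\end{abstract}
\maketitle

\section{Introduction}

The 2-means problem asks for a division of data into two groups that minimizes the mean squared distance of a point from the centroid of its group. When the data come from a mixture of two distributions, one would like the groups to be the components of the mixture. Bodmann and George \cite{BG} tested this on the uniform measure on two touching unit spheres in $\mathbb R^n$, and found that the spheres are recovered exactly when $n\ge3$. De Rosa and Khajavirad \cite{DK} later obtained a recovery theorem for solid balls.

In statistics, optimal centroids are called principal points. Results that place them, under suitable hypotheses, in the span of the centers of a mixture of spherically symmetric distributions are due to Yamamoto and Shinozaki \cite{YS} and Kurata \cite{Kurata}. On the real line, the error as a function of the cutoff was studied by Hartigan \cite{Hartigan}, see also \cite{BPD}. For a symmetric log-concave density the best cutoff is the mean \cite{Tarpey}, see also \cite{NP}. This does not settle the case of spheres with $n>3$, where the density along the axis vanishes at the mean.

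Dimension $n=1$ can be handled by inspection. The measure is $\frac14\delta_{-2}+\frac12\delta_0+\frac14\delta_2$. Splitting off one endpoint gives the error $2/3$, while splitting off the origin, or nothing, gives $2$. Thus the optimal partitions are given by a cutoff and are not symmetric. From now on, $n\ge2$.

The argument in \cite{BG} finds the direction of the separating hyperplane through Voronoi partitions and a symmetrization. It finds the offset by explicit integration for $n=2,3$, and for $n>3$ by estimating a six-term expression, using differentiation with respect to the dimension and a series expansion for the measure of a cap. We keep the division into these two steps but need none of these tools. In the first step, we compare an arbitrary cluster directly with the cap \emph{of the same probability}. In the second, we leave the mean of the cap unevaluated, since for $n\ge3$ it is enough to know that it lies between the two ends of the cap.

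The ingredients are standard. They are the decomposition of variance, the bathtub principle \cite[Theorem 1.14]{LL}, the comparison of distributions through the functions $t\mapsto\max\{t-a,0\}$ familiar from the convex order \cite{SS}, and the derivative of Hartigan's criterion. Each is derived where it is used. The only fact we quote is the formula for the marginal density of a sphere.

Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves them, first for the direction of the hyperplane and then for its offset.

\section{Partitions with minimal mean-squared error}\label{sec:results}

Let $\sigma$ be the normalized surface measure on the unit sphere $\mathbb S_0\subset\mathbb R^n$. Put $\mathbb S_{\pm1}=\mathbb S_0\pm e_1$ and $S=\mathbb S_{-1}\cup\mathbb S_1$, where $e_1$ is the first standard basis vector. The uniform probability measure $\rho$ on $S$ is given by
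\[
\int g\,d\rho=\frac12\int\bigl(g(y+e_1)+g(y-e_1)\bigr)\,d\sigma(y).
\]

\begin{definition}
For a Borel set $A\subset S$, the \emph{mean-squared error} of the partition $\{A,S\setminus A\}$ is
\[
\mathcal E(A)=\min_{c\in\mathbb R^n}\int_A\|x-c\|^2\,d\rho(x)+\min_{c\in\mathbb R^n}\int_{S\setminus A}\|x-c\|^2\,d\rho(x).
\]
For a cutoff $a\in[0,2)$, we define the \emph{cap} $T_a=\{x\in S:x_1>a\}$ and write $E(n,a)=\mathcal E(T_a)$.
\end{definition}

By reflection symmetry, $E(n,a)$ is the function of the same name in \cite{BG}. The partition into the two spheres has error $E(n,0)=1$. A partition with a part of probability zero has error $2$ and is therefore worse. In any other partition, one of the parts has probability in $(0,1/2]$, and the first theorem applies to it.

\begin{theorem}\label{thm:cap}
Let $n\ge2$, let $A\subset S$ be a Borel set with $0<\rho(A)\le1/2$, and let $a\in[0,2)$ be the cutoff with $\rho(T_a)=\rho(A)$. Then
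\[
\mathcal E(A)\ge E(n,a),
\]
with equality if and only if $A$ agrees with $T_a$ or $-T_a$ up to a set of probability zero.
\end{theorem}

Hence every partition is matched or improved by one that comes from a hyperplane orthogonal to $e_1$, and every minimizer is of this form up to a null set. The best cutoff depends on the dimension.

\begin{theorem}\label{thm:plane}
The function $E(2,\cdot)$ attains its minimum on $[0,2)$, and this minimum is strictly less than $E(2,0)$.
\end{theorem}

\begin{theorem}\label{thm:space}
If $n\ge3$, then $\frac{\partial}{\partial a}E(n,a)>0$ for every $a\in(0,2)$, and $a=0$ is the only minimizer of $E(n,\cdot)$ on $[0,2)$.
\end{theorem}

Together, these statements contain Theorems 2.2--2.5 of \cite{BG}. For $n\ge3$, they show that the two spheres form the only optimal partition, up to null sets. For $n=2$, optimal partitions exist, and each comes from a line that is orthogonal to $e_1$ and misses the point of contact.

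\section{Proofs of the results on optimal partitions}\label{sec:proofs}

Both parts of the proof use two formulas. First, $\int x\,d\rho=0$ and $\int\|x\|^2\,d\rho=2$. If $p=\rho(A)\in(0,1)$ and $b(A)=\int_Ax\,d\rho$, then the minima defining $\mathcal E(A)$ are attained at the means $b(A)/p$ and $-b(A)/(1-p)$. Expanding the squares gives
\begin{equation}\label{eq:var}
\mathcal E(A)=2-\frac{\|b(A)\|^2}{p}-\frac{\|b(A)\|^2}{1-p}=2-\frac{\|b(A)\|^2}{p(1-p)}.
\end{equation}

Second, under $\sigma$ the coordinate $y_1$ has a density proportional to $(1-t^2)^{(n-3)/2}$ on $(-1,1)$. So under $\rho$ the coordinate $x_1$ has an even density $f$ on $(-2,2)$, with
\begin{equation}\label{eq:density}
f(t)=c_n\bigl(t(2-t)\bigr)^{(n-3)/2}\quad(0<t<2),\qquad \int_0^1f=\int_1^2f=\frac14,
\end{equation}
for a constant $c_n>0$. In particular, $\rho(T_a)$ decreases continuously and strictly from $1/2$ to $0$, so the cutoff in Theorem~\ref{thm:cap} exists and is unique.

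\subsection{The direction of the separating hyperplane}

We write $t_+=\max\{t,0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $p=\rho(A)=\rho(T_a)$. By \eqref{eq:var}, we have to compare $\|b(A)\|$ with $\|b(T_a)\|$. For a unit vector $u$, set
\[
h(u)=\int(\langle x,u\rangle-a)_+\,d\rho(x).
\]
Under $\sigma$, the variable $\langle y,u\rangle$ has the same distribution as $y_1$. Abbreviating $z=y_1-a$ and using $s_++t_+=\max\{0,s+t,s,t\}$, we obtain
\[
h(u)=\frac12\int\bigl((z+u_1)_++(z-u_1)_+\bigr)\,d\sigma(y)
=\frac12\int\max\{0,\,2z,\,z+|u_1|\}\,d\sigma(y).
\]
Thus $h(u)\le h(e_1)$. The inequality is strict if $|u_1|<1$, because then all three entries of the maximum are less than $z+1$ on the set $\{|z|<1\}$, which has positive measure since $0\le a<2$.

Now choose $u$ with $\langle b(A),u\rangle=\|b(A)\|$. By symmetry, $b(T_a)$ is a positive multiple of $e_1$, so
\[
\|b(A)\|-ap=\int_A(\langle x,u\rangle-a)\,d\rho(x)\le h(u)\le h(e_1)=\|b(T_a)\|-ap .
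\]
This proves $\mathcal E(A)\ge\mathcal E(T_a)$. If equality holds, then the second inequality forces $u=\pm e_1$. The hyperplanes $x_1=\pm a$ have probability zero, so the first forces $A$ to agree with $\{x\in S:\langle x,u\rangle>a\}=\pm T_a$ up to a null set. Conversely, both of these sets have error $E(n,a)$.
\end{proof}

\begin{remark}
The centroids must be allowed to move in this comparison. The proof of Theorem 2.2 in the arXiv version of \cite{BG} has an intermediate step that keeps them fixed while passing to a partition that depends only on $x_1$. That step can increase the cost: for $A=\{x\in S:x_2>0\}$, with centroids $\pm\alpha e_2$, the cost changes from $2-\alpha^2$ to $2+\alpha^2$. The proof above avoids this step.
\end{remark}

\subsection{The location of the separating hyperplane}

For $a\in[0,2)$, let
\[
p=\int_a^2f(t)\,dt,\qquad m=\frac1p\int_a^2tf(t)\,dt,\qquad q=1-2p=2\int_0^af(t)\,dt .
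\]
The cap $T_a$ has probability $p$ and mean $me_1$, where $a<m<2$, and $q$ is the fraction of $\mathbb S_1$ that is given to the other cluster. By \eqref{eq:var},
\begin{equation}\label{eq:E}
E(n,a)=2-\frac{(pm)^2}{p(1-p)}.
\end{equation}
This is continuous on $[0,2)$ and tends to $2$ as $a\to2$.

The following lemma is a form of the classical fact that the error increases with the cutoff when the cutoff lies beyond the midpoint of the two means \cite{Hartigan,BPD}.

\begin{lemma}\label{lem:sign}
For $n\ge2$ and $a\in(0,2)$, the derivative $\frac{\partial}{\partial a}E(n,a)$ has the same sign as
\[
a-q\,(m-a).
\]
\end{lemma}

\begin{proof}
We have $(pm)'=-af(a)$ and $(p(1-p))'=-qf(a)$. The quotient rule applied to \eqref{eq:E} gives
\[
\frac{\partial}{\partial a}E(n,a)=\frac{f(a)\,m}{(1-p)^2}\bigl(2(1-p)a-qm\bigr).
\]
The first factor is positive, and $2(1-p)=1+q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
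For $n=2$, we have $f(t)\to\infty$ as $t\downarrow0$. Hence $q/a\to\infty$ as $a\downarrow0$, while $m-a\to1$. By Lemma~\ref{lem:sign}, $E(2,\cdot)$ is strictly decreasing near $0$, so it takes values below $E(2,0)=1$. It attains its minimum because it is continuous and tends to $2$ as $a\to2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
For $n\ge3$, the density \eqref{eq:density} is nondecreasing on $(0,1]$. So $q$ is a convex function of $a\in[0,1]$ with values $0$ and $1/2$ at the endpoints, which gives $q\le a/2$ there. Since $m<2$,
\[
q\,(m-a)<
\begin{cases}
\frac a2\cdot2=a,& 0<a\le1,\\[2pt]
1\cdot1<a,& 1<a<2.
\end{cases}
\]
By Lemma~\ref{lem:sign}, the derivative is positive on $(0,2)$. By continuity, $E(n,\cdot)$ is strictly increasing on $[0,2)$.
\end{proof}

This completes the proofs. We close with two by-products.

\begin{remark}
The optimal cutoff in the plane is unique. For $n=2$ and $a=1-\cos\theta$ with $0<\theta<\pi$, we have $q=\theta/\pi$ and $m=1+\sin\theta/(\pi-\theta)$, so
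\[
a-q\,(m-a)=\frac{\theta\sin\theta}{\pi}\left(\frac{\pi\tan(\theta/2)}{\theta}-\cot\theta-\frac1{\pi-\theta}\right).
\]
The first term in parentheses is increasing by convexity of the tangent. The rest has derivative $(\sin\theta)^{-2}-(\pi-\theta)^{-2}>0$. Thus $E(2,\cdot)$ has only one critical point in $(0,2)$. Up to null sets there are exactly two optimal partitions, and they are mirror images of each other.
\end{remark}

\begin{remark}
If $\sigma$ is the uniform measure on the solid unit ball, then the constant $2$ in \eqref{eq:var} and \eqref{eq:E} becomes $\int\|x\|^2d\rho$, and the exponent in \eqref{eq:density} becomes $(n-1)/2$. The proofs of Theorems~\ref{thm:cap} and~\ref{thm:space} then apply without further change for all $n\ge2$. This gives the recovery of two touching balls established in \cite[Theorem 2]{DK}.
\end{remark}

\end{document}
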